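\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hmin}{\mathsf{H}_{\min}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{A short proof of simultaneous min-entropy smoothing for commuting or non-overlapping marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tasks with several senders or receivers often call for one state, close to a given state $\rho$, in which several marginals are smoothed at once. Drescher and Fawzi showed that such a state exists if $\rho$ is classical, or more generally if all its marginals commute. They also obtained it for every $\rho$ if any two of the subsystems to be smoothed are nested or disjoint, which includes the case of two parties.

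In this paper, we derive the classical and the non-overlapping theorems, for finite-dimensional systems, from one elementary argument. The smoothed state comes from minimizing a single function, and the error bound comes from expanding a product. For $k$ non-overlapping subsystems and smoothing parameter $\ve$, the argument lowers the error in purified distance from $k\sqrt{2\ve}$ to $\sqrt{2k\ve}$, and a variant gives $k^{1/4}\sqrt{2\ve}$. We also give direct proofs of the commuting case and of the optimality of the classical bound in large dimension.
\end{abstract}

\section{Introduction}

The rate of an information processing task is often governed by the largest eigenvalue of a state. If a small error is tolerated, this eigenvalue can be lowered by passing to a nearby state, a step known as smoothing. In a network there is one such eigenvalue for each of several groups of parties, and a single nearby state has to serve all of them.

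For tensor powers, this is the multiparty typicality problem of Dutil \cite{Dut11}, whose two-party case was solved in \cite{Dut11,Noe12}. Drescher and Fawzi \cite{DF13} posed the one-shot problem. They solved it for classical states and commuting marginals, for two quantum parties, and for non-overlapping subsystems, with several of the proofs appearing in Drescher's report \cite{Dre13}. For disjoint subsystems, smoothing relative to arbitrary positive operators was later achieved by a minimax argument \cite{ABJT19} and by matrix geometric means \cite{RLD25}. These two results do not cover nested subsystems. Collins recently showed that some restriction is necessary, since simultaneous smoothing can fail for three parties \cite{Col26}.

The method of \cite{DF13} is iterative. One determines the optimal smoothing of each marginal, applies the corresponding operations from the largest subsystem to the smallest, and checks that no operation spoils the effect of another. In the quantum case, each local error is then lifted to the global state by Uhlmann's theorem, and the errors are added using the triangle inequality and the monotonicity of the purified distance.

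The purpose of this note is to give a proof that needs none of these steps. We minimize one function, whose first-order conditions are exactly the required bounds on the marginals. We then expand a product and find that the weight lost obeys a union bound, provided that certain cross terms are nonnegative. For classical states their sign is evident, and for non-overlapping subsystems it takes one line to check. The whole proof of the quantum theorem consists of Lemmas \ref{lem:filter} and \ref{lem:loss} together with this check. It also gives a better dependence on the number of subsystems.

\section{Preliminary work}

\subsection{Basic notation}

We follow the notation of \cite{DF13}. All systems are finite-dimensional. The positive semidefinite operators on $A$ form the set $\cP(A)$, and those of trace at most one, which we call states, form $\cS_{\leq}(A)$. A subsystem $S$ of $A = A_1 \cdots A_m$ is a nonempty set of parties, and $\rho_S$ is the marginal of $\rho$ on $S$. A state is classical if it is diagonal in a fixed product basis.

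Scalars stand for multiples of the identity. An operator on $S$ is tensored with the identity when it is added to or multiplied by an operator involving other parties. The trace of an expression in operators on $S$ alone is taken on $S$. We often use that $\tr(MN) \geq 0$ for $M, N \geq 0$, with equality only if $MN = 0$. The positive part of a Hermitian operator $M$ satisfies $\tr M_+ = \max_Q \tr(QM)$, where $Q$ ranges over projectors.

\subsection{Distance measures}

For $\rho, \sigma \in \cS_{\leq}(A)$, the trace distance, the generalized fidelity and the purified distance are
\begin{align*}
D(\rho,\sigma) &:= \tfrac12 \|\rho - \sigma\|_1 + \tfrac12 |\tr(\rho - \sigma)| \\
 &\phantom{:}= \max\{\tr(\rho-\sigma)_+,\ \tr(\sigma-\rho)_+\}, \\
F(\rho,\sigma) &:= \|\sqrt{\rho}\sqrt{\sigma}\|_1 + \sqrt{(1-\tr\rho)(1-\tr\sigma)}, \\
P(\rho,\sigma) &:= \sqrt{1 - F(\rho,\sigma)^2}.
\end{align*}
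The only fact about them that we quote is the standard inequality $D(\rho,\sigma) \leq P(\rho,\sigma)$ \cite{TCR10}.

\subsection{Min-entropy}

The min-entropy is $\Hmin(S)_\rho := -\log_2 \lambda_{\max}(\rho_S)$. The smooth min-entropy $\Hmin^{\ve,D}(S)_\rho$ is the maximum of $\Hmin(S)_\tau$ over $\tau \in \cS_{\leq}(S)$ with $D(\rho_S,\tau) \leq \ve$. With $P$ in place of $D$ it is written $\Hmin^{\ve}(S)_\rho$. As $D \leq P$, we have $\Hmin^{\ve,D}(S)_\rho \geq \Hmin^{\ve}(S)_\rho$.

\section{The problem}
\label{sec:problem}

Fix $\rho \in \cS_{\leq}(A)$, $\ve > 0$ and a nonempty family $\cK$ of subsystems. We look for a state $\sigma$ with $\sigma_S \leq \lambda_S$ for all $S \in \cK$, where
\begin{equation}
\lambda_S := 2^{-\Hmin^{\ve,D}(S)_\rho}.
\label{eq:threshold}
\end{equation}
Its distance to $\rho$ should be bounded independently of the dimensions, by a quantity that vanishes with $\ve$.

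If $\tr\rho \leq \ve$, then $\sigma = 0$ has $D(\rho,\sigma) \leq \ve$ and $P(\rho,\sigma) \leq \sqrt{\ve}$, which meets the distance bounds in Sections \ref{sec:classical} and \ref{sec:quantum}. In the proofs we therefore assume $\tr\rho > \ve$, so that all $\lambda_S$ are positive.

We need just one property of these thresholds. An optimal $\tau$ in the definition of $\Hmin^{\ve,D}(S)_\rho$ satisfies $\tau \leq \lambda_S$, and hence
\begin{equation}
\tr(\rho_S - \lambda_S)_+ \leq \tr(\rho_S - \tau)_+ \leq \ve.
\label{eq:excess}
\end{equation}

\section{Min-entropy smoothing}

In this section the family $\cK$ and the thresholds $\lambda_S > 0$ are arbitrary. We first enforce all the constraints in one step.

\begin{lemma}[Smoothing by minimization]
\label{lem:filter}
There are operators $Y_S \in \cP(S)$, $S \in \cK$, with sum $Y$, such that the state
\[
\sigma := (1+Y)^{-1} \rho\, (1+Y)^{-1}
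\]
satisfies
\begin{equation}
\sigma_S \leq \lambda_S, \qquad \sigma_S Y_S = \lambda_S Y_S \qquad \forall S \in \cK.
\label{eq:optimal}
\end{equation}
If $\rho$ is classical, the $Y_S$ can be chosen diagonal.
\end{lemma}

\begin{IEEEproof}
Choose the $Y_S \in \cP(S)$ so as to minimize
\begin{equation}
\tr\big(\rho\,(1+Y)^{-1}\big) + \sum_{S \in \cK} \lambda_S \tr Y_S .
\label{eq:functional}
\end{equation}
A minimum exists, since the function is continuous and the second term makes its sublevel sets bounded. If $Y_S$ is replaced by $Y_S + tH$, the derivative of \eqref{eq:functional} at $t = 0$ is
\[
-\tr(\sigma H) + \lambda_S \tr H = \tr\big((\lambda_S - \sigma_S) H\big).
\]
It is nonnegative for all $H \in \cP(S)$, so $\lambda_S - \sigma_S \geq 0$. It is also nonnegative for $H = -Y_S$, so $(\lambda_S - \sigma_S) Y_S = 0$.

For classical $\rho$, minimize over diagonal $Y_S$. Then $\sigma_S$ is diagonal, and diagonal directions $H$ suffice.
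\end{IEEEproof}

To estimate the distance, write $\avg{M} := \operatorname{Re} \tr(\sigma M)$, so that $\avg{MN} = \avg{NM}$ for Hermitian $M$ and $N$. Let $Q_S$ be the projector onto the range of $Y_S$. By \eqref{eq:optimal} we have $\sigma_S Q_S = \lambda_S Q_S$.

\begin{lemma}[Union bound]
\label{lem:loss}
Suppose that
\begin{equation}
\avg{Y_S Y_T} \geq 0, \qquad \avg{Q_S Y_T} \geq 0 \qquad \forall S, T \in \cK.
\label{eq:sign}
\end{equation}
Then
\[
\tfrac12 P(\rho,\sigma)^2 \leq \tr\rho - \tr\sigma \leq \sum_{S \in \cK} \tr(\rho_S - \lambda_S)_+ .
\]
\end{lemma}

\begin{IEEEproof}
Fix $S$ and let $Z := \sum_{T \neq S} Y_T$. We insert $\rho = (1+Y_S+Z)\,\sigma\,(1+Y_S+Z)$ and expand, using $Q_S Y_S = Y_S$:
\begin{align*}
\tr(\rho_S - \lambda_S)_+ &\geq \tr(\rho\, Q_S) - \tr(\sigma Q_S) \\
&= 2\avg{Y_S} + \avg{Y_S^2} + 2\avg{Y_S Z} \\
&\qquad + 2\avg{Q_S Z} + \avg{Z Q_S Z} \\
&\geq 2\avg{Y_S} + \avg{Y_S Y}.
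\end{align*}
In the last step we dropped $\avg{Y_S Z} + 2\avg{Q_S Z} + \avg{Z Q_S Z}$, which is nonnegative by \eqref{eq:sign} and $Z Q_S Z \geq 0$. The sum of the last line over $S$ is $\avg{2Y + Y^2} = \tr\rho - \tr\sigma$. This is the second inequality.

For the first, let $X := (1+Y)^{-1}$, so that $0 \leq X^2 \leq X \leq 1$ and $\tr\sigma = \tr(\rho X^2) \leq \tr\rho$. From $\sqrt{\rho}\,\sigma\sqrt{\rho} = (\sqrt{\rho}\,X\sqrt{\rho})^2$ we get $\|\sqrt{\rho}\sqrt{\sigma}\|_1 = \tr(\rho X)$, and thus $F(\rho,\sigma) \geq \tr(\rho X) + 1 - \tr\rho$. As $1 - F^2 \leq 2(1-F)$,
\begin{equation}
\tfrac12 P(\rho,\sigma)^2 \leq \tr\big(\rho(1-X)\big) \leq \tr\rho - \tr\sigma,
\label{eq:gentle}
\end{equation}
as claimed.
\end{IEEEproof}

Two of the ingredients have a history, although no result was borrowed. The estimate \eqref{eq:gentle} is the familiar gentle measurement calculation; compare \cite{Win99}, \cite{RLD25} and \cite[Lemma VI.1]{DF13}. The function \eqref{eq:functional} arises from Alberti's variational formula for the fidelity \cite{Alb83} when one dualizes the search for the feasible $\sigma$ closest to $\rho$ in Bures distance. Convex duality was applied to smoothing in \cite{JN12,ABJT19}, and Bures projections onto marginal constraints are studied in \cite{AT26}. What we add is the observation that, at the minimum, the error is controlled by the signs \eqref{eq:sign}, and that these signs are easy to determine.

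\section{Classical case}
\label{sec:classical}

For classical states, condition \eqref{eq:sign} holds for every family $\cK$. This gives \cite[Theorem V.2]{DF13}.

\begin{theorem}[Classical states]
\label{thm:classical}
Let $\cK$ be any nonempty family of subsystems and $\ve > 0$. For every classical $\rho \in \cS_{\leq}(A)$ there is a classical $\sigma \in \cS_{\leq}(A)$ with
\begin{align}
\Hmin(S)_\sigma &\geq \Hmin^{\ve,D}(S)_\rho \quad \forall S \in \cK, \label{eq:cl-entropy} \\
D(\rho,\sigma) &\leq |\cK|\ve. \label{eq:cl-distance}
\end{align}
If $\ve < 1/|\cK|$ and all parties have sufficiently large dimension, there is a classical $\rho$ for which \eqref{eq:cl-entropy} forces $D(\rho,\sigma) \geq |\cK|\ve$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:filter} with the thresholds \eqref{eq:threshold} and diagonal $Y_S$. This gives \eqref{eq:cl-entropy}. All operators involved are diagonal with nonnegative entries, so \eqref{eq:sign} holds and $\sigma \leq \rho$. By Lemma \ref{lem:loss} and \eqref{eq:excess}, $D(\rho,\sigma) = \tr\rho - \tr\sigma \leq |\cK|\ve$.

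For optimality we keep the idea of \cite{DF13} of mixing one distribution per subsystem. The following choice of these distributions treats all $m$ at once. Let $k := |\cK|$ and fix an integer $n \geq 1/(1-k\ve)$. Draw $T \in \cK$ uniformly, and then draw $u \in \{1,\dots,n^{|T|}\}$ and $v \in \{1,\dots,n^{m+1}\}$ uniformly and independently. The parties in $T$ receive $(T,u)$ and the others receive $(T,v)$. Let $\rho$ be their joint distribution. It fits in any local dimensions of at least $kn^{m+1}$.

Fix $S \in \cK$. Let $E_S$ be the set of the $n^{|S|}$ outcomes on $S$ that occur when $T = S$. Each has probability $n^{-|S|}/k$. Any other possible outcome on $S$ reveals a label $T \neq S$. It also reveals $u$ if $S \subsetneq T$, and $v$ otherwise. In both cases its probability is at most
\[
n^{-|S|-1}/k \leq (1/k - \ve)\, n^{-|S|} =: \mu_S .
\]
Lowering the probabilities in $E_S$ to $\mu_S$ removes weight $\ve$, so $\lambda_S \leq \mu_S$. A state $\sigma$ satisfying \eqref{eq:cl-entropy} therefore gives $E_S$ weight at most $1/k - \ve$. The $k$ events $E_S$ cover the support of $\rho$, so $\sigma$ gives this support weight at most $1 - k\ve$. Hence $D(\rho,\sigma) \geq k\ve$.
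\end{IEEEproof}

The upper bound is extended in \cite{DF13,Dre13} to states whose marginals, $\rho$ itself included, all commute. In that setting an explicit formula can replace the minimization, and only commutation with $\rho$ is needed.

\begin{proposition}[Commuting marginals]
\label{prop:commuting}
If $\rho \in \cS_{\leq}(A)$ commutes with $\rho_S$ for all $S \in \cK$, then some $\sigma \in \cS_{\leq}(A)$ satisfies \eqref{eq:cl-entropy} and \eqref{eq:cl-distance}.
\end{proposition}

\begin{IEEEproof}
The operators $V_S := (\rho_S/\lambda_S - 1)_+$ and their sum $V$ commute with $\rho$. Set $\sigma := \rho(1+V)^{-1}$. Inversion reverses the operator order, so $(1+V)^{-1} \leq (1+V_S)^{-1}$ and $0 \leq \sigma \leq \rho(1+V_S)^{-1} \leq \rho$. A partial trace gives $\sigma_S \leq \rho_S(1+V_S)^{-1} \leq \lambda_S$. Since $\rho V_S \geq 0$,
\begin{align*}
D(\rho,\sigma) &= \sum_{S} \tr\big(\rho V_S (1+V)^{-1}\big) \\
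&\leq \sum_{S} \tr\big(\rho V_S (1+V_S)^{-1}\big) = \sum_{S} \tr(\rho_S - \lambda_S)_+ ,
\end{align*}
which is at most $|\cK|\ve$ by \eqref{eq:excess}.
\end{IEEEproof}

\section{Quantum case}
\label{sec:quantum}

\subsection{Two parties and non-overlapping subsystems}

A family $\cK$ is non-overlapping if any two of its members are disjoint or one contains the other. With two parties, every family has this property. The next theorem thus contains both Theorem VI.2 and Theorem VI.4 of \cite{DF13}, where the distance bound is $|\cK|\sqrt{2\ve}$.

\begin{theorem}[Non-overlapping subsystems]
\label{thm:quantum}
Let $\rho \in \cS_{\leq}(A)$, $\ve > 0$, and let $\cK$ be non-overlapping. There is $\sigma \in \cS_{\leq}(A)$ with
\begin{align*}
\Hmin(S)_\sigma &\geq \Hmin^{\ve,D}(S)_\rho \geq \Hmin^{\ve}(S)_\rho \quad \forall S \in \cK, \\
P(\rho,\sigma) &\leq \sqrt{2|\cK|\ve}.
\end{align*}
\end{theorem}

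\begin{IEEEproof}
Apply Lemma \ref{lem:filter} with the thresholds \eqref{eq:threshold}. By Lemma \ref{lem:loss} and \eqref{eq:excess}, it suffices to check \eqref{eq:sign}. Let $M \in \{Y_S, Q_S\}$ and $N \in \{Y_T, Q_T\}$. If $S$ and $T$ are disjoint, then $MN \geq 0$ and so $\avg{MN} \geq 0$. Otherwise we may assume $T \subseteq S$ by symmetry. Then both operators act on $S$, and $\sigma_S M = \lambda_S M$ gives
\[
\tr(\sigma MN) = \tr(\sigma_S MN) = \lambda_S \tr(MN) \geq 0,
\]
as required.
\end{IEEEproof}

\subsection{Dependence on the number of subsystems}

The quantum theorems of \cite{DF13} ask only for the entropies $\Hmin^{\ve}$. For these, a small change in the proof of Lemma \ref{lem:loss} improves the bound further. The results above do not depend on this refinement.

\begin{theorem}
\label{thm:fourth-root}
Let $\rho \in \cS_{\leq}(A)$, $\ve > 0$, and let $\cK$ be non-overlapping. There is $\sigma \in \cS_{\leq}(A)$ with $\Hmin(S)_\sigma \geq \Hmin^{\ve}(S)_\rho$ for all $S \in \cK$ and $P(\rho,\sigma) \leq |\cK|^{1/4}\sqrt{2\ve}$.
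\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:filter} with $\lambda_S := 2^{-\Hmin^{\ve}(S)_\rho}$. The check of \eqref{eq:sign} above is valid for any thresholds. Fix $S$ and a state $\tau \leq \lambda_S$ on $S$ with $P(\rho_S,\tau) \leq \ve$. Put $W := 1 + Y_S$, $Z := Y - Y_S$ and $R := 1 - W^{-1} \geq 0$. We expand as before, with $R$ in place of $Q_S$. Since $RW = Y_S$,
\begin{align*}
\tr(\rho R) &= \avg{Y_S W} + 2\avg{Y_S Z} + \avg{ZRZ} \\
&\geq \avg{Y_S} + \avg{Y_S Y}.
\end{align*}
The Cauchy--Schwarz inequality gives $\|\sqrt{\rho_S}\sqrt{\tau}\|_1^2 \leq \tr(\rho_S W^{-1}) \tr(\tau W)$. Applying it again, to the two terms in the definition of $F$, we obtain
\begin{align*}
1 - \ve^2 \leq F(\rho_S,\tau)^2 &\leq \big(1 - \tr(\rho R)\big)\big(1 + \tr(\tau Y_S)\big) \\
&\leq 1 - \tr(\rho R) + \tr(\tau Y_S).
\end{align*}
Moreover $\tr(\tau Y_S) \leq \lambda_S \tr Y_S = \avg{Y_S}$. Together these bounds give $\avg{Y_S Y} \leq \ve^2$, and summing over $S$ yields $\avg{Y^2} \leq |\cK|\ve^2$. Finally, by \eqref{eq:gentle} and Cauchy--Schwarz,
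\[
\tfrac12 P(\rho,\sigma)^2 \leq \sqrt{\tr\big(\rho(1-X)^2\big)} = \sqrt{\avg{Y^2}} \leq \sqrt{|\cK|}\,\ve ,
\]
which is the stated bound.
\end{IEEEproof}

For comparison, \cite[Section V]{DF13} reports classical states for which the smallest possible distance is $(|\cK|-1)^{1/4}\sqrt{2\ve} + O(\ve)$ as $\ve \to 0$, where $|\cK| \geq 2$.

\subsection{Three parties}

The consequence for pure tripartite states noted in \cite{DF13} also follows. If $\rho$ has rank one, so does the state $\sigma$ of Lemma \ref{lem:filter}. For such states, complementary marginals have the same nonzero eigenvalues. Take $\cK = \{A_1, A_2, A_3, A_1A_2A_3\}$, and assign to $A_i$ the smaller of the thresholds \eqref{eq:threshold} of $A_i$ and of its complement. Then \eqref{eq:excess} still holds, and the proof of Theorem \ref{thm:quantum} smooths all seven marginals with $P(\rho,\sigma) \leq \sqrt{8\ve}$.

For mixed states and $\cK = \{A_1A_2, A_1A_3, A_2A_3\}$, no dimension-independent bound that vanishes with $\ve$ is possible \cite[Corollary 2.8 and its proof]{Col26}. Lemma \ref{lem:filter} holds for every family, so it is the sign condition \eqref{eq:sign} that fails in those examples.

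\section{Conclusion}

We obtained the classical and the non-overlapping smoothing theorems of Drescher and Fawzi from one minimization and one expansion, with a smaller error in the quantum case. The structure of the family of subsystems enters only through the signs in \eqref{eq:sign}. Any other class of states or families for which these signs can be verified admits simultaneous smoothing with the same bounds in purified distance.

\begin{thebibliography}{99}

\bibitem{AT26}
A.~Afham and M.~Tomamichel, ``Projections with respect to Bures distance and fidelity: Closed-forms and applications,'' 2026, arXiv:2602.14732.

\bibitem{Alb83}
P.~M. Alberti, ``A note on the transition probability over C*-algebras,'' \emph{Lett. Math. Phys.}, vol.~7, pp.~25--32, 1983.

\bibitem{ABJT19}
A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, ``A minimax approach to one-shot entropy inequalities,'' 2019, arXiv:1906.00333.

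\bibitem{Col26}
B.~Collins, ``The failure of simultaneous quantum typicality,'' 2026, arXiv:2609.25726.

\bibitem{Dre13}
L.~Drescher, ``Simultaneous min-entropy smoothing on multiparty systems,'' semester project thesis, 2013. Cited as described in \cite{DF13} and \cite{Col26}.

\bibitem{DF13}
L.~Drescher and O.~Fawzi, ``On simultaneous min-entropy smoothing,'' in \emph{Proc. IEEE ISIT}, 2013, pp.~161--165, arXiv:1312.7642.

\bibitem{Dut11}
N.~Dutil, ``Multiparty quantum protocols for assisted entanglement distillation,'' Ph.D. dissertation, McGill University, 2011, arXiv:1105.4657.

\bibitem{JN12}
R.~Jain and A.~Nayak, ``Short proofs of the quantum substate theorem,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, no.~6, pp.~3664--3669, 2012.

\bibitem{Noe12}
J.~N\"otzel, ``A solution to two party typicality using representation theory of the symmetric group,'' 2012, arXiv:1209.5094.

\bibitem{RLD25}
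B.~Regula, L.~Lami, and N.~Datta, ``Tight relations and equivalences between smooth relative entropies,'' 2025, arXiv:2501.12447.

\bibitem{TCR10}
M.~Tomamichel, R.~Colbeck, and R.~Renner, ``Duality between smooth min- and max-entropies,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~9, pp.~4674--4681, 2010.

\bibitem{Win99}
A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, no.~7, pp.~2481--2485, 1999.

\end{thebibliography}

\end{document}
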